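\documentclass[11pt,a4paper]{article}
\usepackage[left=25mm,right=25mm,top=25mm,bottom=30mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,microtype}
\usepackage[shortlabels]{enumitem}
\usepackage{tikz}
\usepackage[hidelinks]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\NN}{\mathrm{NN}}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cube}{\{0,1\}^n}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Local Modifications of Nearest-Neighbor\\
Representations by Reflection}
\author{Claude}
\date{Autonomous unpublished manuscript}

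\begin{document}
\maketitle

\begin{abstract}
Redina recently bounded the cost of changing $d$ values of a function
given by a nearest-neighbor (NN) or min-plus representation of size
$m$. The longest of her proofs controls the precision of the new
anchors on the Boolean cube. We replace it by a short argument based on
reflections, which also uses fewer anchors.
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=4pt,topsep=4pt]
\item On $\cube$, suppose the anchors are rational, their coordinates
have at most $R$ bits, and each anchor has a common denominator of at
most $\Delta$ bits. Then $m+d+\min\{m,d\}$ anchors on one dyadic grid
suffice, with $O(R+\Delta+\log(n+1))$ bits per coordinate. The earlier
bound at this precision was $m+3d$, and Redina asked whether $m+2d$ is
possible.

\item One lemma of the proof also gives her sharp bound of $m+2d$ real
anchors on finite subsets of $\R^n$, $n\ge2$.
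\end{enumerate}
We include condensed versions of her two arguments for integer min-plus
representations, so that all four of her bounds are proved here from
the definitions.
\end{abstract}

\noindent\textbf{Keywords:} nearest-neighbor complexity, Boolean
functions, local modifications, resolution, reflections.

\section{Introduction}\label{sec:intro}

Suppose that $m$ labeled points, called anchors, compute a function by
the nearest-neighbor rule, and that $d$ of its values have to be
changed. One value can be changed by splitting an anchor into three
nearby points. If this is repeated $d$ times, each split may need a
smaller scale than the one before, and the coordinates grow longer.
Can all the values be changed at a precision independent of $d$? The
obstacle is that many changed inputs may share a nearest anchor, so
that their corrections interfere.

\paragraph{Related work.}
The NN complexity of Boolean functions was introduced by Hajnal, Liu,
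and Tur\'an~\cite{HLT}, and the bit length of the anchors was studied by
Kilic, Sima, and Bruck~\cite{KSB23}. The model is closely tied to the
min-plus threshold functions of Hansen and Podolskii~\cite{HP}; see
DiCicco, Podolskii, and Reichman~\cite{DPR}.

The closest work is Redina's~\cite{Redina}, which proves four bounds on
local modifications. Its Theorem~14 answers the question above on the
Boolean cube with $m+3d$ anchors. The proof first gives every changed
input a private anchor by moving a copy of a nearest anchor along a
unit vector. It separates these copies by a Gram-determinant estimate,
replaces them by rational points in general position, and then places
two \emph{guards} beside each one. We borrow the guards from that
paper, as well as the use of denominators to justify rounding.

Reflecting an anchor in a hyperplane is a known way to make that
hyperplane a decision boundary. It is used to represent convex
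polytopes by Gunn and Kuncheva~\cite{GK} and by Kilic, Sima, and
Bruck~\cite[Theorem~1]{KSB24}. We use it to imitate Redina's min-plus
construction~\cite[Theorem~9]{Redina}, which adds to a minimal form an
affine function that is negative at just one vertex.

\paragraph{Our results.}
For rational anchors on the cube we obtain the precision
of~\cite[Theorem~14]{Redina} with
\[
m+d+\min\{m,d\}\le m+2d
\]
anchors (Theorem~\ref{thm:resolution}). This answers the second
question in~\cite[Section~7]{Redina}.

The proof rests on one observation. Reflect a nearest anchor of a
vertex $y$ in a hyperplane that cuts off $y$. The image wins at $y$ and
loses to its source at every other vertex, so any number of such images
can be added without interference. This works unless the anchor lies in
the orthant behind $y$. These orthants are pairwise disjoint, so the
remaining vertices \emph{already have private anchors}, and guards
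finish the job. The separation stage of~\cite{Redina} disappears,
together with its angle estimates and irrational points.

Section~\ref{sec:size} proves the guard lemma, a variant of Redina's
construction, and deduces the size bound on finite domains in dimension
at least two. Section~\ref{sec:resolution} contains the new proof.
Section~\ref{sec:mp} treats min-plus representations; the arguments
there are Redina's, only shortened. Section~\ref{sec:consequences}
lists consequences and open questions.

\paragraph{AI methodology.}
This note, including its proofs, was produced by an AI system (Claude,
Anthropic). The proofs have not been machine-checked.

\section{Preliminaries}\label{sec:prelim}

Let $X\subset\R^n$ be finite and nonempty, and let $f,g:X\to\{0,1\}$.
We write $D=\{x\in X:f(x)\ne g(x)\}$ and $d=|D|$. Norms are Euclidean,
logarithms are binary, and the constants in $O(\cdot)$ are absolute.

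\begin{definition}[NN representations]
A nonempty finite list of anchors in $\R^n$, each labeled $0$ or $1$,
\emph{represents} $f$ if for each $x\in X$ all anchors nearest to $x$
have label $f(x)$. The least possible number of anchors is $\NN_X(f)$,
written $\NN(f)$ when $X=\cube$.
\end{definition}

Repeated points in the list are harmless. Copies with the same label
can be merged, and a point carrying both labels is never nearest and
can be deleted. The definition amounts to finitely many strict
inequalities, so sufficiently small moves of the anchors preserve the
function.

\begin{definition}[Resolution]
The resolution of a fraction $p/q$ in lowest terms is the bit length of
$\max\{|p|,|q|\}$. For a list of rational anchors, its
\emph{resolution} $R$ is the largest resolution of a coordinate, and
$\Delta$ is the largest bit length of the least common denominator of a
single anchor.
\end{definition}

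\begin{definition}[Min-plus representations]
Let $X\subset\Q^n$. A nonempty finite list of labeled affine forms with
integer coefficients \emph{represents} $f$ if $f(x)=1$ holds exactly
when some form of label $1$ attains the minimum of the list at $x$. The
\emph{weight} is the largest absolute value of a coefficient, constant
terms included.
\end{definition}

\section{Size of the NN modifications}\label{sec:size}

Inputs that have private nearest anchors can be corrected together.

\begin{lemma}[Guards]\label{lem:guards}
Consider an NN representation of $f$ and a set $E\subseteq X$. Suppose
that each $y\in E$ has a nearest anchor $a_y\ne y$ which is nearest to
no other point of $E$, and a vector $b_y$ such that, for $x\in X$,
\begin{equation}\label{eq:direction}
\ip{b_y}{x-a_y}=0\quad\Longleftrightarrow\quad x=y.
\end{equation}
Replace each $a_y$ by the \emph{center} $a_y+\varepsilon^2(y-a_y)$,
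labeled $1-f(y)$, and the two \emph{guards} $a_y\pm\varepsilon b_y$,
labeled $f(y)$. For all sufficiently small $\varepsilon>0$, the new
list represents the function that differs from $f$ exactly on $E$.
\end{lemma}

\begin{proof}
Fix $x\in X$. For small $\varepsilon$, the only candidates for a
nearest anchor are the old nearest anchors of $x$ and their
replacements.

If $x=y\in E$, then $a_y$ is the only old nearest anchor that is
replaced. Put $r=\norm{y-a_y}>0$. The center is at distance
$(1-\varepsilon^2)r$ from $y$. The guards are at distance at least $r$
by~\eqref{eq:direction}, and the other candidates are at distance $r$.
So the center is the unique nearest anchor.

If $x\notin E$, every candidate other than a center has label $f(x)$.
The squared distances from $x$ to the center replacing $a_y$ and to the
nearer of its guards are, up to terms of order $\varepsilon^2$,
\[
\norm{x-a_y}^2
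\qquad\text{and}\qquad
\norm{x-a_y}^2-2\varepsilon\,|\ip{b_y}{x-a_y}|.
\]
The inner product is nonzero, so no center is nearest to $x$.
\end{proof}

\begin{theorem}[Size on finite domains; {\cite[Theorem~5]{Redina}}]
\label{thm:size}
If $X\subset\R^n$ is finite and $n\ge2$, then
$|\NN_X(f)-\NN_X(g)|\le2d$.
\end{theorem}

\begin{proof}
By symmetry and induction it is enough to change one value, at $y$,
with two extra anchors. Move the anchors slightly so that they avoid
$X$ and all lines through two points of $X$. Let $a_y$ be nearest to
$y$. For $x\ne y$, the vectors orthogonal to $x-a_y$ meet
$(y-a_y)^\perp$ in a proper subspace. Choose $b_y\in(y-a_y)^\perp$
outside these finitely many subspaces, and apply
Lemma~\ref{lem:guards} with $E=\{y\}$.
\end{proof}

\section{Resolution on the Boolean cube}\label{sec:resolution}

\begin{theorem}[Modifications with bounded resolution]
\label{thm:resolution}
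Let $f,g:\cube\to\{0,1\}$ differ at $d$ inputs. Suppose $f$ is
represented by $m$ rational anchors with parameters $R$ and $\Delta$,
and put $L=R+\Delta+\log(n+1)$. Then $g$ has an NN representation with
at most
\[
m+d+\min\{m,d\}
\]
anchors and resolution $O(L)$, in which all coordinates have a common
denominator $2^K$ with $K=O(L)$.
\end{theorem}

\subsection{Short vectors and reflections}

The \emph{height} of a rational number or vector is the least $H$ for
which it equals $p/q$, where $q$ is a single positive integer, $p$ is
integral, and $q$ and all entries of $p$ have absolute value at most
$H$. Call the number or vector \emph{short} if its height is
$2^{O(L)}$. The vertices are short, and so are the given anchors, whose
height is at most $2^{R+\Delta}$.

A sum, product, quotient, or inner product of two objects of height at
most $H$ has height at most $2nH^2$. Hence a bounded number of these
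operations preserves shortness, and every object below is built in a
bounded number of them. A nonzero short number has absolute value at
least $2^{-O(L)}$.

\begin{lemma}[Rounding]\label{lem:round}
For a representation on $\cube$ with short anchors, there is a positive
integer $K=O(L)$ such that changing each coordinate by at most $2^{-K}$
preserves the function.
\end{lemma}

\begin{proof}
Let $a$ be nearest to a vertex $x$, and let $c$ have the other label.
The number $\norm{x-c}^2-\norm{x-a}^2$ is positive and short, and both
distances are at most $2^{O(L)}$. Thus
$\norm{x-c}-\norm{x-a}\ge2^{-O(L)}$, whereas each distance changes by
at most $\sqrt n\,2^{-K}$.
\end{proof}

The \emph{corner} behind a vertex $y$ is the orthant
\[
C_y=\{a\in\R^n:\ a_i\le0\text{ whenever }y_i=0,\quad
a_i\ge1\text{ whenever }y_i=1\}.
\]
Different vertices have disjoint corners (Figure~\ref{fig:reflect}).
When working with a single vertex $y$, we may assume $y=0$ by
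substituting $1-x_i$ for $x_i$ wherever $y_i=1$. This isometry
preserves the cube and shortness, and sends $C_y$ to $C_0$.

\begin{lemma}[Reflection]\label{lem:reflect}
Let $y$ be a vertex and let $a\notin C_y$ be short. There is a short
point $a'$ which, compared with $a$, is strictly closer to $y$ and
strictly farther from every other vertex.
\end{lemma}

\begin{proof}
Assume $y=0$, so that $a_i>0$ for some $i$. Let $e_i$ be the $i$th unit
vector and $\mathbf1$ the all-ones vector, and put
\[
w=\mathbf1+\frac{1+|\ip{\mathbf1}{a}|}{a_i}\,e_i,
\qquad h(x)=\ip{w}{x}-\tfrac12 .
\]
Then $h(a)\ge\frac12$. All entries of $w$ are at least $1$, so $h$ is
negative at $0$ and positive at the other vertices. The mirror image
$a'=a-2h(a)w/\norm{w}^2$ of $a$ in the hyperplane $h=0$ is short, and
\[
\norm{x-a'}^2-\norm{x-a}^2=\frac{4h(a)}{\norm{w}^2}\,h(x).\qedhere
\]
\end{proof}

\begin{figure}[htbp]
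\centering
\begin{tikzpicture}[scale=1.9,font=\small]
  \fill[gray!20] (-0.75,-0.75) rectangle (0,0);
  \fill[gray!20] (1,-0.75) rectangle (1.75,0);
  \fill[gray!20] (-0.75,1) rectangle (0,1.5);
  \fill[gray!20] (1,1) rectangle (1.75,1.5);
  \draw (0,0) rectangle (1,1);
  \draw[dashed] (-0.4,0.9) node[left] {$h=0$} -- (0.95,-0.45);
  \draw[blue!65!black,dotted,thick] (1.2,0.3) -- (0.2,-0.7);
  \foreach \p in {(0,0),(1,0),(0,1),(1,1)} \fill \p circle (0.9pt);
  \node[above left] at (0,0) {$y$};
  \node at (-0.4,-0.4) {$C_y$};
  \fill[blue!65!black] (1.2,0.3) circle (1.1pt) node[right] {$a$};
  \fill[red!70!black] (0.2,-0.7) circle (1.1pt) node[right] {$a'$};
\end{tikzpicture}
\caption{The four corners of the square, and a reflection. Any line
that separates $y$ from $a$ and from the other vertices can serve as
the mirror.}
\label{fig:reflect}
\end{figure}

\subsection{The construction}

\begin{proof}[Proof of Theorem~\ref{thm:resolution}]
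For $n=1$, use one vertex as the anchor if $g$ is constant, and both
vertices otherwise. In the latter case $m\ge2$ or $d\ge1$, so the bound
holds. Now let $n\ge2$.

\paragraph{Fixing parities.}
By Lemma~\ref{lem:round}, for a suitable $q=2^{O(L)}$ that is an even
power of two, we may round every anchor $a$ so that
\begin{equation}\label{eq:parity}
qa_1,\ \ldots,\ qa_{n-1},\ \text{ and }\ 2qa_n
\quad\text{are odd integers.}
\end{equation}
The rounded anchors are short and represent $f$. None of them is a
vertex, and~\eqref{eq:parity} is preserved by the substitutions
$x_i\mapsto1-x_i$.

\paragraph{Adding reflections.}
Let $E$ be the set of $y\in D$ all of whose nearest anchors lie in
$C_y$. For each $y\in D\setminus E$, choose a nearest anchor
$a\notin C_y$ and add the point $a'$ of Lemma~\ref{lem:reflect}, with
label $g(y)$. This point beats all old anchors at $y$ and loses to $a$
at every other vertex. So each vertex of $D\setminus E$ has its own
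reflection as its unique nearest anchor, and all other vertices keep
their nearest anchors. The function now represented differs from $g$
exactly on $E$.

\paragraph{Adding guards.}
For each $y\in E$ choose a nearest anchor $a_y$. It lies in $C_y$, and
the corners are disjoint, so it is nearest to no other point of $E$. In
particular, $|E|\le\min\{m,d\}$. To define $b_y$, assume $y=0$, write
$a=a_y$, and put
\[
s=a_2+\cdots+a_n,\qquad b_y=(-s,a_1,\ldots,a_1).
\]
This vector is short and orthogonal to $a$. For a vertex $x$ we
therefore have
\[
\ip{b_y}{x-a}=(x_2+\cdots+x_n)\,a_1-x_1s .
\]
If $x_1=1$, this is an odd multiple of $1/(2q)$ by~\eqref{eq:parity}.
If $x_1=0$, it vanishes only for $x=0$. Thus~\eqref{eq:direction}
holds. By Lemma~\ref{lem:guards}, for small $\varepsilon$ we obtain a
representation of $g$ whose number of anchors is at most
\[
m+(d-|E|)+2|E|\le m+d+\min\{m,d\}.
\]

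\paragraph{Choosing $\varepsilon$.}
The difference of the squared distances from a vertex to two of the
final anchors is a polynomial in $\varepsilon$ of degree at most four.
Its coefficients are short, say of height at most $H=2^{O(L)}$ for all
vertices and all pairs of anchors. Either the polynomial is zero, or
its lowest nonzero term outweighs the rest throughout
$0<\varepsilon<1/(4H^2)$. So no comparison of distances changes in this
interval, and we may take $\varepsilon=1/(5H^2)$. All anchors are then
short. By Lemma~\ref{lem:round} we can round them to $2^{-K}\Z^n$ with
$K=O(L)$, which gives resolution $O(L)$.
\end{proof}

\begin{remark}[Margins]
The original anchors enter only through the first rounding. They may
therefore be real, with coordinates of absolute value at most $2^R$,
$R\ge1$, provided that at each vertex every wrongly labeled anchor
exceeds the least squared distance by at least $\gamma\in(0,1]$. The
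theorem then holds with $L=R+\log(n+1)+\log(1/\gamma)$, which
includes~\cite[Remark~16]{Redina}.
\end{remark}

\section{Size and weight of the min-plus modifications}\label{sec:mp}

This section is independent of the previous two. It condenses the
proofs of Theorems~9 and~18 of~\cite{Redina}.

\begin{theorem}[The cube]\label{thm:mp-cube}
Suppose $f:\cube\to\{0,1\}$ is represented by $m$ integer forms of
weight $W$. Adding $d$ forms to this list gives a representation of $g$
of weight at most $W+2n$.
\end{theorem}

\begin{proof}
For $y\in D$, take a form $F$ that is minimal at $y$ and add
$F+2d_H(\cdot,y)-1$ with label $g(y)$. Here the Hamming distance
$d_H(\cdot,y)$ is affine on the cube, with slopes $\pm1$ and constant
term between $0$ and $n$. The new form is strictly below the old
minimum at $y$ and strictly above it at all other vertices.
\end{proof}

For a finite set $X\subset\Q^n$, let $Q$ and $B$ be positive integers
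with $QX\subset\Z^n$ and $X\subset[-B,B]^n$. As in~\cite{Redina}, put
\[
H=1+d(|X|-d),\qquad T=nQBH,\qquad P=2d(4T+1).
\]

\begin{theorem}[Finite rational domains]\label{thm:mp-general}
Suppose $f:X\to\{0,1\}$ is represented by $m$ integer forms of weight
$W$. Then $g$ is represented by at most $m+2d$ integer forms of weight
at most $(P+1)m(QW+1)+P$.
\end{theorem}

This is at most the bound $(QP+1)((2mQ+1)W+2m)+P$ of~\cite{Redina}.

\begin{proof}
Number the forms $F_1,\ldots,F_m$ with those of label $1$ first, and
put $\Phi_j=mQF_j+j$. At each $x\in X$ the $\Phi_j(x)$ are distinct
integers, and the least belongs to the first minimal $F_j$, whose label
is $f(x)$. Let $S_j$ be the set of inputs where $\Phi_j$ is least.

Choose $u\in\{1,\ldots,H\}^n$ with $\ip{u}{y}\ne\ip{u}{z}$ for all
$y\in D$ and $z\in X\setminus D$. This is possible because each of
these $H-1$ pairs rules out at most $H^{n-1}$ vectors. The form
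$t(x)=Q\ip{u}{x}$ takes integer values in $[-T,T]$ on $X$.

Fix $j$. List the numbers $2\tau\pm1$, for $\tau\in t(D\cap S_j)$, with
multiplicity as $c_1\le\cdots\le c_{2k}$, where $k\le|D\cap S_j|$.
Define
\[
G_{j,h}=(P+1)\Phi_j+\sum_{s=1}^{h}(c_s-2t)\qquad(0\le h\le2k),
\]
with the label of $F_j$ for even $h$ and the opposite label for odd
$h$. The coefficients of the sum, and its values on $X$, are at most
$P$ in absolute value. This gives the weight bound, and there are at
most $m+2d$ forms in total.

Let $x\in S_j$. For $i\ne j$ we have
$G_{i,h}(x)\ge(P+1)(\Phi_j(x)+1)-P>G_{j,0}(x)$, so the minimum is among
the $G_{j,h}$. The increments $c_s-2t(x)$ are nonzero and
nondecreasing, so it is attained only at $h=|\{s:c_s<2t(x)\}|$. This
number is odd exactly when $t(x)\in t(D\cap S_j)$, that is, when
$x\in D$.
\end{proof}

\begin{proposition}[Sharpness; \cite{Redina}]
The coefficient $2$ in Theorems~\ref{thm:size}
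and~\ref{thm:mp-general} cannot be lowered.
\end{proposition}

\begin{proof}
On $X=\{-e_1,0,e_1\}$ the zero function needs one anchor or one form.
With at most two anchors or forms, the inputs of label $0$ are those in
some convex set. So the indicator of $\{0\}$ needs three.
\end{proof}

\section{Consequences and further questions}\label{sec:consequences}

Any representation can be made rational by a small perturbation. Hence
Theorem~\ref{thm:resolution} also refines Theorem~\ref{thm:size} on the
cube.

\begin{corollary}
If $f,g:\cube\to\{0,1\}$ differ at $d$ inputs, then
\[
\NN(g)\le\NN(f)+d+\min\{\NN(f),d\}.
\]
\end{corollary}

Suppose that, in Theorem~\ref{thm:resolution}, none of the given
anchors lies in a corner. This holds, for example, if each has a
coordinate strictly between $0$ and $1$. Then the reflections and the
last rounding are enough, and $m+d$ anchors suffice at the same
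precision. Starting from one anchor at the center of the cube, we
recover the bound $\NN(g)\le|g^{-1}(1)|+1$, which also follows from the
DNF construction of~\cite{DPR}.

Two of Redina's questions remain open. We do not know whether
$\NN(g)\le\NN(f)+d$ always holds on the cube. Nor do we know whether
$\Delta$ can be removed from the resolution bound; the estimate
$\Delta\le nR$ gives only $O(nR)$ bits in general.

\end{document}
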